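# A short convergence proof for the PoPEx estimator with bounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Population Expansion (PoPEx) is an adaptive importance sampler. Its predictions use weights raised to a power $\alpha$, which is selected from the effective sample size. The main theoretical result of Jäggli [2018], lemma 4.3.3, asserts that these predictions converge in probability. We give a three-step proof that keeps three of the original hypotheses: the proposals cover the posterior, the weights are bounded, and the weighted predictions have bounded variance. The other hypotheses are not needed.

For the threshold rule by which PoPEx selects $\alpha$, nothing has to be added. The lemma also allows any rule for which $\alpha\to1$ as the effective sample size grows, and we show by an example that it is false in this generality. We prove it for all such rules under a condition on the small weights. This condition holds for every bounded quantity of interest, and for a non-negative one it is also necessary.

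**Keywords:** adaptive importance sampling, effective sample size, tempered weights, Bayesian inversion

## 1 Introduction

### 1.1 Motivation

A groundwater forecast, such as the probability that a location belongs to the capture zone of a well, is an integral with respect to a posterior density. The **PoPEx** algorithm [Jäggli et al., 2017, 2018] approximates such integrals from a sequence of weighted geological models. Two features complicate its analysis. First, each model is conditioned on values copied from earlier ones, so the models are dependent. Second, all the weights are flattened by a common exponent that depends on the entire sample.

Jäggli [2018], henceforth called the thesis, handles the dependence by counting the values that pass from one model to another. An assumption on conditional covariances and a binomial computation then bound the variance of the estimator (section 4.3.1). The exponent is handled by truncating and sorting the weights and comparing two effective sample sizes (lemma 4.3.3). We know of no other proof of that lemma.

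The two features have also been studied elsewhere. Consistency of adaptive importance sampling goes back to Oh and Berger [1992], and it is well known that the unmodified errors are martingale differences [Delyon and Portier, 2018, lemma 1; Owen and Zhou, 2019, section 3]. Koblents and Míguez [2015] proposed powered weights, including a variant that is switched off above a given effective sample size, but their convergence analysis concerns clipped weights. Korba and Portier [2022] give each sample its own exponent and study a kernel density estimate by martingale concentration inequalities. Aufort et al. [2022] select an exponent from the effective sample size and use it only to fit the next proposal.

### 1.2 Preview and Scope

Our proof rests on three observations.

1. The unmodified errors are orthogonal, so there are no covariances to estimate. This is the standard martingale argument cited above.
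2. For weights in $[0,1]$, the effective sample size is at least their sum. This is a form of a known comparison between effective sample sizes [Huggins and Roy, 2019, proposition 1.4 of the arXiv version].
3. A powered weight is a convex function of the exponent. This bounds the effect of $\alpha$ on every single run, so its dependence on the sample does no harm.

Section 2 fixes the setting and the assumptions. Section 3.1 contains the theorem and its proof, which uses no result from the works above. For general exponent rules the theorem has one condition that is absent from the thesis, and section 3.2 shows that it cannot be avoided. Section 4 compares the two proofs.

## 2 Posterior Prediction

### 2.1 Sampling and Weights

Let $\mathcal M$ be a model space with volume measure $d\mathbf m$ and posterior probability density $\sigma=cL\rho$, where $L$ is the likelihood and $\rho$ the prior. For a $\sigma$-integrable quantity of interest $f:\mathcal M\to\mathbb R^d$, the goal is to approximate

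$$\mu=\int_{\mathcal M}f(\mathbf m)\sigma(\mathbf m)\,d\mathbf m .$$

An **adaptive importance sampler** generates random models $\mathbf M^1,\mathbf M^2,\dots$ from random proposal densities $\phi_1,\phi_2,\dots$. Formally, there is a filtration $(\mathcal G_k)_{k\ge0}$ such that $\phi_k$ is determined by $\mathcal G_{k-1}$, the model $\mathbf M^k$ is $\mathcal G_k$-measurable, and its conditional density given $\mathcal G_{k-1}$ is $\phi_k$. The **weights** are

$$w_k=\frac{\sigma(\mathbf M^k)}{\phi_k(\mathbf M^k)},\qquad W^N=\{w_1,\dots,w_N\}.$$

In PoPEx, $\phi_k$ is a mixture of conditioned priors (equation (4.11) of the thesis). Its form will play no role.

**Assumption 2.1.1.**

1. *Almost surely, $\phi_k>0$ wherever $\sigma>0$, for all $k$.*
2. *There is a constant $C<\infty$ such that $w_k\le C$ almost surely, for all $k$.*
3. *$\sup_k\mathbb E\,\|f(\mathbf M^k)w_k\|^2<\infty$, where $\|\cdot\|$ is the Euclidean norm.*

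All three are hypotheses of the thesis. The first is its condition (4.13), which is applied there to both $f$ and the constant $1$. The second is hypothesis (i) of lemma 4.3.3. The third is equivalent to the variance bound in part 1 of assumption 4.3.1.

### 2.2 Selection of the Exponent

The **effective sample size** and the **PoPEx estimator** are

$$n_e(W^N)=\frac{\big(\sum_{k=1}^N w_k\big)^2}{\sum_{k=1}^N w_k^2},\qquad
\hat\mu_{\alpha,\mathrm{sn}}=\frac{\sum_{k=1}^N f(\mathbf M^k)\,w_k^\alpha}{\sum_{k=1}^N w_k^\alpha}.$$

Both are set to $0$ if all the weights vanish. Neither changes when the weights are rescaled, so we may compute them from

$$v_k=w_k/C\in[0,1].$$

The exponent $\alpha=\alpha_N>0$ is a random variable that may depend on all $N$ models. We call the rule that selects it **admissible** if $\alpha\to1$ on every run on which $n_e(W^N)\to\infty$. This is requirement (4.27) of the thesis.

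A **threshold rule** is one for which $\alpha=1$ whenever $n_e(W^N)\ge l_0$, for a fixed number $l_0$. Every threshold rule is admissible. The prediction scheme of PoPEx (equation (4.26) and algorithm 4 of the thesis) uses such a rule.

An exponent $\beta<1$ amplifies the models with small weight. We measure this effect by

$$B_N(\beta)=\frac1N\sum_{k=1}^N\|f(\mathbf M^k)\|\,v_k^\beta .$$

We say that $f$ satisfies the **small weight condition** if, for every $\varepsilon>0$, there are $\beta\in(0,1)$ and $K<\infty$ such that

$$\limsup_{N\to\infty}\ \mathbb P\big(B_N(\beta)>K\big)\le\varepsilon. \tag{2.1}$$

**Example 2.2.1** (Bounded predictions). *Every bounded $f$ satisfies the condition, because $B_N(\beta)\le\sup\|f\|$. This covers all probabilities of events and all functions on a finite model space, and hence all the applications in the thesis. More generally, by Markov's inequality it suffices that $\sup_k\mathbb E\big(\|f(\mathbf M^k)\|\,w_k^\beta\big)<\infty$ for one $\beta\in(0,1)$.*

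## 3 Convergence of the Predictions

### 3.1 Convergence Theorem

**Theorem 3.1.1.** *Let assumption 2.1.1 hold, and suppose that either*

*(a) $\alpha$ is selected by a threshold rule, or*

*(b) $\alpha$ is selected by any admissible rule and $f$ satisfies the small weight condition.*

*Then $\hat\mu_{\alpha,\mathrm{sn}}\to\mu$ in probability as $N\to\infty$.*

*Proof.* To treat denominator and numerator together, put

$$g_k=\big(1,f(\mathbf M^k)\big),\qquad S_N(t)=\frac1N\sum_{k=1}^N g_k\,v_k^t,\qquad z=\frac1C\,(1,\mu).$$

The estimator is obtained by dividing the last $d$ coordinates of $S_N(\alpha)$ by the first one. It is therefore enough to show that $S_N(\alpha)\to z$ in probability.

*Step 1: $S_N(1)\to z$.* By part 1 of the assumption,

$$\mathbb E(g_kv_k\mid\mathcal G_{k-1})=\frac1C\int_{\{\phi_k>0\}}(1,f)\,\frac{\sigma}{\phi_k}\,\phi_k\,d\mathbf m=z .$$

The vectors $g_kv_k$ have uniformly bounded second moments by part 3. For $j<k$, conditioning on $\mathcal G_{k-1}$ gives $\mathbb E\langle g_jv_j-z,\;g_kv_k-z\rangle=0$. Hence

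$$\mathbb E\|S_N(1)-z\|^2=\frac1{N^2}\sum_{k=1}^N\mathbb E\|g_kv_k-z\|^2\le\frac1N\sup_k\mathbb E\|g_kv_k\|^2\longrightarrow0. \tag{3.1}$$

*Step 2: $\alpha\to1$.* Since $v_k^2\le v_k$,

$$n_e(W^N)\ge\sum_{k=1}^N v_k. \tag{3.2}$$

The sum on the right is non-decreasing in $N$. Divided by $N$, it tends to $1/C$ in probability, by the first coordinate in (3.1). So it tends to infinity almost surely, and therefore $\alpha\to1$ almost surely. In case (a) we have, almost surely, $\alpha=1$ for all large $N$, and the proof is complete.

*Step 3: $S_N(\alpha)-S_N(1)\to0$ in case (b).* Fix $\varepsilon>0$ and take $\beta$ and $K$ from (2.1). For $v\in[0,1]$, the function $t\mapsto v^t$ is convex and non-increasing on $(0,\infty)$. Comparing the slopes of its chords through $t=1$ gives, for $t\ge\beta$ and $t\neq1$,

$$0\ \ge\ \frac{v^t-v}{t-1}\ \ge\ \frac{v^\beta-v}{\beta-1}\ \ge\ -\frac{v^\beta}{1-\beta}.$$

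Apply this to each $v_k$ with $t=\alpha$, and use $\|g_k\|\le1+\|f(\mathbf M^k)\|$. Whenever $\alpha\ge\beta$, we obtain

$$\|S_N(\alpha)-S_N(1)\|\le\frac{|\alpha-1|}{1-\beta}\,\big(1+B_N(\beta)\big). \tag{3.3}$$

Since $\alpha\to1$, it follows for every $\delta>0$ that

$$\limsup_{N\to\infty}\mathbb P\big(\|S_N(\alpha)-S_N(1)\|>\delta\big)\le\limsup_{N\to\infty}\mathbb P\big(B_N(\beta)>K\big)\le\varepsilon .$$

As $\varepsilon$ was arbitrary, this and (3.1) give $S_N(\alpha)\to z$ in probability. □

### 3.2 Necessity of the Small Weight Condition

Lemma 4.3.3 of the thesis is stated for every admissible rule, without a condition such as (2.1). Its proof ends once $n_e(W^N)\to\infty$ is established. This suffices for a threshold rule. For other rules the statement itself can fail, as the following example shows.

**Example 3.2.1** (Divergence for an admissible rule). Let $\mathcal M=(0,1)$ with uniform prior, and let

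$$\sigma(m)=c\,e^{-1/m},\qquad f(m)=e^{1/m},$$

so that $\mu=c$. Run PoPEx without conditioning points ($n_{\max}=0$). Then $\phi_k=\rho$, and the models $M^k$ are independent and uniform.

Every hypothesis of the thesis holds. The proposals are positive and $\rho/\phi_k=1$. Each weight has essential supremum $c/e$, which gives (i) and (ii) of lemma 4.3.3. Finally, $f(M^k)w_k=c$ is constant, so all the variances and conditional covariances in its assumption 4.3.1 vanish.

Take $C=c$, so that $v_k=e^{-1/M^k}$, and choose the admissible rule

$$\alpha=1-\tfrac12\,n_e(W^N)^{-1/2}.$$

From $1\le n_e(W^N)\le N$ we get $\frac12\le\alpha\le1-\frac12N^{-1/2}$. The probability that $\min_{k\le N}M^k>N^{-3/4}$ is $(1-N^{-3/4})^N$, which tends to $0$. Outside this event,

$$\hat\mu_{\alpha,\mathrm{sn}}=\frac{\sum_{k=1}^N e^{(1-\alpha)/M^k}}{\sum_{k=1}^N v_k^\alpha}\ \ge\ \frac1N\exp\Big(\tfrac12N^{1/4}\Big).$$

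Thus the estimator tends to $+\infty$ in probability.

For non-negative $f$, the small weight condition is exactly what is missing, however the proposals are adapted.

**Proposition 3.2.2.** *Let assumption 2.1.1 hold, and let $f$ be real-valued and non-negative. Then $\hat\mu_{\alpha,\mathrm{sn}}\to\mu$ in probability for every admissible rule if and only if $f$ satisfies the small weight condition.*

*Proof.* Sufficiency is theorem 3.1.1(b). Suppose that the condition fails for some $\varepsilon>0$, and put $\beta_j=j/(j+1)$. Then there are integers $N_1<N_2<\cdots$ such that

$$\mathbb P\big(B_{N_j}(\beta_j)>j\big)>\varepsilon\qquad\text{for all } j\ge1.$$

Select $\alpha=\beta_i$, where $i$ is the smallest index with $n_e(W^N)\le N_i$. This rule is admissible. For $N=N_j$, the Cauchy–Schwarz inequality gives $n_e(W^N)\le N_j$. Hence $\alpha\le\beta_j$ and $v_k^{\beta_j}\le v_k^\alpha\le1$. Since $f\ge0$, it follows that

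$$\hat\mu_{\alpha,\mathrm{sn}}\ge B_{N_j}(\beta_j).$$

So at $N=N_j$ the estimator exceeds $j$ with probability greater than $\varepsilon$, and it cannot converge to $\mu$. □

For signed or vector-valued $f$, the proposition can be applied to $\|f\|$. The condition is then necessary and sufficient for the predictions of both $f$ and $\|f\|$ to converge under every admissible rule.

## 4 Discussion and Conclusion

Theorem 3.1.1 proves lemma 4.3.3 of the thesis, from fewer hypotheses, for the rule that PoPEx uses. It does the same for every admissible rule when $f$ is bounded. When both the rule and $f$ are unrestricted, the original statement is false, and case (b) is its corrected form.

### Comparison of the Proofs

| Task | Thesis | Present proof |
|---|---|---|
| Dependence between models | Counts of copied values, conditional covariance bounds, binomial sums | Orthogonality (3.1) |
| Growth of $n_e(W^N)$ | Recurring large weights, truncation, sorting, proposition 4.3.2(i) | $v_k^2\le v_k$, giving (3.2) |
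| Effect of $\alpha\neq1$ | Not treated | Chord inequality (3.3) |

The covariance bounds in part 2 of assumption 4.3.1 are unnecessary because the covariances are zero. Hypothesis (ii) of lemma 4.3.3, which serves to produce significant weights regularly, is unnecessary because step 1 already shows that the weights average to $1$. The moment assumption on $\rho/\phi_k$ is not used either.

### Learning Scheme and Weights

The proof never refers to the Kullback–Leibler maps or to the choice of conditioning data. It therefore applies to any modified learning scheme that preserves the hypotheses of theorem 3.1.1.

Like the original lemma, the theorem concerns the exact ratios $\sigma/\phi_k$. In practice PoPEx approximates them by a product of category probabilities (equation (4.22) of the thesis). We make no claim about the error of that approximation.
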